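\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}

\title{High-Dimensional Truncated Regression by Greedy Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In truncated linear regression, a sample $(A_i,y_i)$ with $y_i=A_ix^*+\eta_i$ reaches us only when
$y_i$ belongs to a set $S\subseteq\RR$. For Gaussian covariates and noise, and constant survival
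probability, Daskalakis, Rohatgi and Zampetakis~\cite{DRZ} proved that a $k$-sparse $x^*\in\RR^n$
can be recovered from $m$ samples with $\ell_2$ error $O(\sqrt{(k\log n)/m})$, in polynomial time if
$S$ is a given union of intervals. We give a short and elementary proof of their theorem. It combines
two older ideas: (1) with Gaussian covariates, truncation only rescales the least squares
coefficients, and (2) greedy least squares is unlikely ever to select an irrelevant Gaussian column.
An explicit formula then restores the scale, with an error that does not depend on $\norm{x^*}_2$.
The proof also gives more: $S$ may be any measurable set, the algorithm is told nothing about it, and
with probability $1-3/n$ it succeeds in $O(kmn)$ arithmetic operations.
\end{abstract}

\section{Introduction}

Linear regression asks for a vector $x^*\in\RR^n$, given $m$ noisy measurements
$y_i=A_ix^*+\eta_i$. Least squares is the standard answer when the measurements are plentiful and
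all of them are recorded. We are concerned with the case where neither is true.

If $m\ll n$, then $x^*$ must have some structure, and the usual requirement is that it has at most
$k$ non-zero entries. For Gaussian measurements, error $O(\sqrt{(k\log n)/m})$ is then attainable
by the LASSO~\cite{Tibshirani,Wainwright}, and also by the greedy method known as Orthogonal
Matching Pursuit (OMP)~\cite{PRK,TG,Joseph}.

If samples with $y_i\notin S$ are discarded, then the data are \emph{truncated}, and least squares is
biased. Daskalakis, Gouleakis, Tzamos and Zampetakis~\cite{DGTZ} gave an efficient estimator in
low dimensions by maximizing the truncated likelihood. Daskalakis, Rohatgi and
Zampetakis~\cite{DRZ} added an $\ell_1$ penalty, and showed that for Gaussian measurements the
resulting \emph{truncated LASSO} retains the rate $O(\sqrt{(k\log n)/m})$ and can be computed
efficiently. We know of no other proof of their theorem. Bhattacharyya et al.~\cite{BDNP} analyze
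the same objective for fixed designs, with $O(k^2\log n)$ samples. More recent
work~\cite{LMZ,KMKC,VW} treats unknown truncation sets. It allows more general covariates or more
general kinds of truncation than we do, but it restricts the complexity of the set, and its sample
bounds grow at least polynomially with $n$.

\paragraph{Our contribution.} We prove the main theorem of~\cite{DRZ} without using the likelihood.
Our algorithm runs OMP as if there were no truncation, and multiplies the result by a scalar computed
from the data. Beyond elementary properties of Gaussians, the analysis needs only Bernstein's
inequality and a net of one sphere in dimension at most $k+1$. Since $S$ appears nowhere in the
algorithm, it may be unknown and arbitrarily complicated.

\subsection{Overview of proofs and techniques}

The proof in~\cite{DRZ} has a statistical half and a computational half. The first bounds the
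curvature of the truncated likelihood, localizes its minimizer in two stages, and builds a
primal-dual witness. The second analyzes projected stochastic gradient descent. This calls for a warm
start based on the restricted isometry property, a projection set, a replacement for strong
convexity, and a sampler for truncated Gaussians. The general theory of restricted strong
convexity~\cite{NRWY} suggests an alternative to the witness, but one would still have to control the
curvature of the likelihood and to optimize it. We replace both halves by the following three steps.

\begin{enumerate}
\item \textbf{The bias is a scalar.} Selecting on the response does not change the conditional law
of the covariates given the response. For Gaussian covariates, it follows that the population least
squares vector $b$ is a multiple of $x^*$. This invariance underlies the selection formulas of
Pearson, Aitken and Lawley~\cite{Aitken,Lawley}, and the proportionality is due to
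Goldberger~\cite{Goldberger}; see also~\cite{CG}. We redo the calculation without an intercept. In
high dimensions, Chakrabortty et al.~\cite{CNCC} use a related proportionality to recover a sparse
direction, up to scale, from the extremes of a sample.

\item \textbf{Greedy least squares finds $b$.} Truncation does not affect the columns of $A$ outside
$\supp(x^*)$, a fact also used in~\cite{DRZ}. The coupling argument of Tropp and Gilbert~\cite{TG}
therefore shows that OMP does not select them. We use the stopping rule of Joseph~\cite{Joseph},
who analyzed it without truncation. It yields the error bound directly, so we never have to measure
the progress of an iteration.

\item \textbf{The scale can be restored stably.} It turns out that $x^*=b/\tau$, where $\tau$ is the
mean squared residual of $b$. Substituting estimates in this identity is not good enough: the error
in $\tau$ gets multiplied by $\norm{x^*}_2$, on which the theorem places no bound. We use a
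different expression for $x^*$, whose sensitivity to errors is bounded uniformly in $x^*$.
\end{enumerate}

What we add to the cited ideas is the third step, and the observation that the three together give
the whole theorem. Section~\ref{sec:proofs} carries out the argument, and three short appendices
contain the supporting proofs.

\section{The sparse truncated regression model}\label{sec:model}

\paragraph{Notation.} We write $\norm{\cdot}$ for the Euclidean norm, $A_i$ for row $i$ of a matrix
$A$, and $A^j$ for column $j$. Logarithms are natural. All constants, including those in
$O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, depend only on the number $\alpha$ in
Assumption~\ref{asm} below.

\subsection{Model}

Let $n\ge2$ and $k\ge1$. Fix a vector $x^*\in\RR^n$ with at most $k$ non-zero entries and a
measurable set $S\subseteq\RR$. Before truncation, a sample is a pair $(a,z)$ with
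\[
a\sim N(0,I_n),\qquad z=a^Tx^*+\eta,\qquad \eta\sim N(0,1)\text{ independent of }a.
\]
We use $\PP_0$ and $\E_0$ for this law, and $\PP$ and $\E$ for the same law conditioned on
$z\in S$. The data $(A,y)\in\RR^{m\times n}\times\RR^m$ consist of $m$ independent draws
$(A_i^T,y_i)$ from $\PP$, and $\Eh$ denotes the average over these draws. We set
\[
U=\supp(x^*),\qquad \sigma^2=\E_0z^2=1+\norm{x^*}^2,\qquad \eps=\sqrt{(k\log n)/m}.
\]
Our only hypothesis on $S$ is Assumption~1 of~\cite{DRZ}.

\begin{assumption}[Constant Survival Probability]\label{asm}
$\PP_0[z\in S]\ge\alpha$ for a constant $\alpha>0$.
\end{assumption}

This assumption is in force throughout. So is the condition $m\ge Mk\log n$ for a sufficiently large
constant $M$, which says that $\eps$ is below a sufficiently small constant.

\section{Efficient recovery without the truncation set}\label{sec:results}

We prove the following theorem.

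\begin{theorem}\label{thm:main}
There are constants $M$ and $C$, depending only on $\alpha$, for which the following holds. If
Assumption~\ref{asm} is satisfied and $m\ge Mk\log n$, then with probability at least $1-3/n$ the
algorithm of Section~\ref{sec:alg}, given only $(A,y)$, uses $O(kmn)$ arithmetic operations and
outputs $\bar x$ with
\[
\supp(\bar x)\subseteq\supp(x^*)\qquad\text{and}\qquad
\norm{\bar x-x^*}\le C\sqrt{(k\log n)/m}.
\]
The algorithm never uses more than $O(mn^2)$ operations.
\end{theorem}

This contains the main theorem of~\cite{DRZ} (Theorem~3.1 there). That theorem assumes also
$m\le n$, has failure probability $O(1/\log n)$, and gives running time $\poly(n,r)$ when $S$ is a
union of $r$ intervals. Our estimator is a different one, so we make no claim about the truncated
LASSO itself. Nor do we treat the separate result of~\cite{DRZ} on adversarial noise.

The theorem rests on two propositions. The first identifies what least squares estimates under
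truncation. Define
\begin{equation}\label{eq:defs}
v=\E z^2,\qquad \omega=\frac{\norm{x^*}^2}{\sigma^2}+\frac1v,\qquad
b=\frac{x^*}{\omega},\qquad \tau=\frac1\omega,\qquad e=z-a^Tb,
\end{equation}
and, for non-zero $(u,t)\in\RR^n\times\RR$,
\[
F(u,t)=\frac{\norm{u}^2}{\norm{u}^2+t^2}\,u .
\]

\begin{proposition}\label{prop:bias}
We have $\E[ae]=0$, $\E e^2=\tau=\Theta(1)$ and $v=\Theta(\sigma^2)$. Moreover,
\begin{equation}\label{eq:inverse}
x^*=F(b,\tau)+b/v.
\end{equation}
\end{proposition}

Thus $b$ is the least squares vector of the truncated population, and $\tau$ is its mean squared
residual. The proof is in Appendix~\ref{app:bias}. The second proposition says that the algorithm
estimates all three quantities on the right of~\eqref{eq:inverse}.

\begin{proposition}\label{prop:fit}
With probability at least $1-3/n$, the index set $J$ and the estimates $\hat b,\hat\tau,\hat v$
computed in Section~\ref{sec:alg} satisfy $J\subseteq U$ and
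\[
\norm{\hat b-b}+|\hat\tau-\tau|+|\hat v/v-1|=O(\eps).
\]
\end{proposition}

\section{The estimation algorithm}\label{sec:alg}

Call an index $j$ \emph{significant} for a vector $r\in\RR^m$ if
$\langle A^j,r\rangle^2>6(\log n)\norm{r}^2$. The algorithm has three steps.

\begin{enumerate}
\item Set $J=\emptyset$, $\hat b=0$ and $r=y$.
\item While some index is significant for $r$, do the following. Add to $J$ the significant index
with the largest $|\langle A^j,r\rangle|$, taking the smallest such index in case of a tie. Let
$\hat b$ minimize $\norm{y-Au}$ over the vectors $u$ supported on $J$, and set $r=y-A\hat b$.
\item Set $\hat\tau=\norm{r}^2/m$ and $\hat v=\norm{y}^2/m$, and output
\[
\bar x=F(\hat b,\hat\tau)+\hat b/\hat v
=\left(\frac{\norm{\hat b}^2}{\norm{\hat b}^2+\hat\tau^2}+\frac1{\hat v}\right)\hat b .
\]
\end{enumerate}

The residual $r$ is orthogonal to the selected columns, so a significant column lies outside their
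span. Hence the selected columns are linearly independent, $\hat b$ is unique, and the loop runs at
most $n$ times. Testing all indices and updating the fit by a Gram--Schmidt step costs $O(mn)$, so
the total cost is $O((|J|+1)mn)$. Almost surely $y\ne0$, and then both denominators in Step~3 are
positive.

\section{Proofs and techniques}\label{sec:proofs}

We first prove Proposition~\ref{prop:fit}, and then deduce Theorem~\ref{thm:main}.

\subsection{Recovery of the biased coefficients}

Truncation raises the probability of an event by a factor of at most $1/\alpha$. As a result, linear
forms keep their scale and their Gaussian tails.

\begin{lemma}\label{lem:forms}
Every linear form $f$ in $(a,z)$ satisfies
$(\alpha^2/8)\,\E_0f^2\le\E f^2\le\alpha^{-1}\E_0f^2$. If $\E f^2=1$, then
$\E\exp(\alpha^2f^2/32)\le\sqrt2/\alpha$.
\end{lemma}

Let $\cL$ be the space of linear forms in $(a_U,z)$, which has dimension at most $k+1$. The tail
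bound implies that sampling is nearly an isometry on $\cL$. Both lemmas are proved in
Appendix~\ref{app:isom}.

\begin{lemma}\label{lem:isom}
With probability at least $1-1/n$, all $f,g\in\cL$ satisfy
$\big|\Eh[fg]-\E[fg]\big|\le O(\eps)\sqrt{\E f^2\,\E g^2}$.
\end{lemma}

This one subspace is all we need, because the algorithm stays inside it. See
Appendix~\ref{app:support} for the proof.

\begin{lemma}\label{lem:support}
With probability at least $1-2/n$, the algorithm ends with $J\subseteq U$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:fit}]
Suppose that the events of Lemmas~\ref{lem:isom} and~\ref{lem:support} hold. Taking $f=g=z$ in
Lemma~\ref{lem:isom} gives $|\hat v/v-1|=O(\eps)$.

Let $h=\hat b-b$ and $g=a^Th$. Here the data, and hence $h$, are fixed, and $\E$ integrates only
over $(a,z)$. Both $b$ and $h$ are supported on $U$, so $e,g\in\cL$. By
Proposition~\ref{prop:bias} and Lemma~\ref{lem:forms},
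\[
\E[ge]=0,\qquad \E e^2=\tau=\Theta(1),\qquad \E g^2=\Theta(\norm{h}^2).
\]
The entries of the final residual $r$ are the values of $e-g$ on the samples. Applying
Lemma~\ref{lem:isom} to the pairs $(e-g,\,e-g)$ and $(g,\,e-g)$, we get
\begin{align}
\hat\tau=\Eh(e-g)^2&=(1+O(\eps))\,(\tau+\E g^2),\label{eq:tau}\\
\tfrac1m\langle Ah,r\rangle=\Eh[g(e-g)]&=-\E g^2+O\big(\eps\norm{h}(1+\norm{h})\big).
\label{eq:corr}
\end{align}
On the other hand, no index is significant for $r$, and $\norm{h}_1\le\sqrt k\norm{h}$. Therefore
\[
\tfrac1m|\langle Ah,r\rangle|\le\tfrac1m\norm{h}_1\sqrt{6\log n}\,\norm{r}
\le\eps\norm{h}\sqrt{6\hat\tau}=O\big(\eps\norm{h}(1+\norm{h})\big),
\]
where the last step uses~\eqref{eq:tau}. Comparison with~\eqref{eq:corr} gives
$\norm{h}^2\le C_1\eps\norm{h}(1+\norm{h})$ for a constant $C_1$. For $M$ large we have
$C_1\eps\le1/2$, and so $\norm{h}\le2C_1\eps$. Now~\eqref{eq:tau} gives
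$|\hat\tau-\tau|=O(\eps)$.
\end{proof}

\subsection{Recovery of the scale}

It remains to check that formula~\eqref{eq:inverse} magnifies these errors by at most a constant.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the event of Proposition~\ref{prop:fit} holds. The claims about support and running
time follow from $J\subseteq U$ and the operation count in Section~\ref{sec:alg}.

Write $\rho^2=\norm{u}^2+t^2$. The function $\norm{u}^2/\rho^2$ takes values in $[0,1]$. Its
gradient is $2\rho^{-4}(t^2u,\,-t\norm{u}^2)$, which has norm
$2|t|\norm{u}/\rho^3\le1/\rho$. So the Jacobian of $F$ has operator norm at most
$1+\norm{u}/\rho\le2$. The segment from $(b,\tau)$ to $(\hat b,\hat\tau)\neq0$ avoids the origin,
since $\tau>0$ and $\hat\tau\ge0$. Hence
\[
\norm{F(\hat b,\hat\tau)-F(b,\tau)}\le2\norm{\hat b-b}+2|\hat\tau-\tau|=O(\eps).
\]
Next, $\norm{b}=\tau\norm{x^*}=O(\sigma)$ and $\hat v\ge v/2=\Omega(\sigma^2)$. As $\sigma\ge1$,
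\[
\left\lVert\frac{\hat b}{\hat v}-\frac bv\right\rVert
\le\frac{\norm{\hat b-b}+\norm{b}\,|1-\hat v/v|}{\hat v}=O(\eps).
\]
Adding the two bounds and using~\eqref{eq:inverse} gives $\norm{\bar x-x^*}=O(\eps)$.
\end{proof}

\appendix

\section{Isometry on the true support}\label{app:isom}

\begin{proof}[Proof of Lemma~\ref{lem:forms}]
By Assumption~\ref{asm}, $\E X\le\alpha^{-1}\E_0X$ for every $X\ge0$. This gives the upper bound on
$\E f^2$. Under $\PP_0$ we have $f\sim N(0,s^2)$ with $s^2=\E_0f^2$, and we may assume $s>0$. Then
\[
\PP\big[|f|\le\alpha s/2\big]\le\frac1\alpha\cdot\frac{\alpha}{\sqrt{2\pi}}<\frac12,
\]
so $\E f^2\ge\alpha^2s^2/8$. If $\E f^2=1$, it follows that $\alpha^2/32\le1/(4s^2)$, and so
\[
\E\exp(\alpha^2f^2/32)\le\alpha^{-1}\E_0\exp\big(f^2/(4s^2)\big)=\sqrt2/\alpha.\qedhere
\]
\end{proof}

Lemma~\ref{lem:isom} follows by the usual argument for sample covariance matrices
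(cf.~\cite[Theorem~5.39]{Vershynin}). It uses two textbook facts.
\begin{itemize}
\item \emph{Bernstein's inequality} \cite[Corollary~5.17 and Remark~5.18]{Vershynin}. Let
$X_1,\dots,X_m\ge0$ be i.i.d.\ with $\E\exp(X_1/K)\le B$. There is $c=c(K,B)>0$ such that, for
$0\le t\le1$, their average differs from $\E X_1$ by more than $t$ with probability at most
$2\exp(-cmt^2)$.
\item \emph{Nets} \cite[Lemmas~5.2 and~5.4]{Vershynin}. A $d$-dimensional Euclidean space contains a
set $\mathcal N$ of at most $9^d$ unit vectors such that every symmetric bilinear form $Q$ has
operator norm at most $2\max_{f\in\mathcal N}|Q(f,f)|$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:isom}]
By Lemma~\ref{lem:forms}, $\E[fg]$ is an inner product on $\cL$. Take a net $\mathcal N$ for this
inner product, and let $Q(f,g)=\Eh[fg]-\E[fg]$. By the same lemma, Bernstein's inequality applies to
$f^2$ for every $f\in\mathcal N$, with $c=c(\alpha)$. Choose $t=3\eps/\sqrt c$, which is at most $1$
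for $M$ large. The probability that $|Q(f,f)|>t$ for some $f\in\mathcal N$ is at most
$2\cdot9^{k+1}n^{-9k}\le1/n$, since $n\ge2$ and $k\ge1$. Outside this event, $Q$ has operator norm
at most $2t=O(\eps)$.
\end{proof}

\section{Bias of least squares}\label{app:bias}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Let $q=\norm{x^*}^2/\sigma^2=1-1/\sigma^2$, so that $\omega=q+1/v$, and let
$w=a-zx^*/\sigma^2$. Under $\PP_0$, the pair $(w,z)$ is centered and jointly Gaussian, with
\[
\E_0[wz]=0,\qquad \E_0[ww^T]=I-x^*x^{*T}/\sigma^2 .
\]
So $w$ is independent of $z$. Conditioning on $z\in S$ preserves both this independence and the law
of $w$. In particular, $\E[wz]=0$ and $\E[ww^T]x^*=(1-q)x^*=x^*/\sigma^2$. Since
$a^Tx^*=qz+w^Tx^*$, we have
\[
\omega e=\omega z-a^Tx^*=z/v-w^Tx^*.
\]
Consequently,
\[
\omega\,\E[ae]=\E\Big[\Big(\frac{zx^*}{\sigma^2}+w\Big)\Big(\frac zv-w^Tx^*\Big)\Big]
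=\frac{x^*}{\sigma^2}-\frac{x^*}{\sigma^2}=0
\qquad\text{and}\qquad \omega\,\E[ze]=1.
\]
Hence $\E e^2=\E[ze]-b^T\E[ae]=1/\omega=\tau$. As $(b,\tau)$ is a multiple of $(x^*,1)$, we have
$F(b,\tau)=qb$. So $F(b,\tau)+b/v=\omega b=x^*$, which is~\eqref{eq:inverse}.

Finally, Lemma~\ref{lem:forms} with $f=z$ gives $\alpha\le\sigma^2/v\le8/\alpha^2$. The number
$\omega=q+(1-q)\sigma^2/v$ is a convex combination of $1$ and $\sigma^2/v$, so it lies in the same
interval. Thus $v=\Theta(\sigma^2)$ and $\tau=\Theta(1)$.
\end{proof}

\section{Support of the greedy fit}\label{app:support}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
We follow Tropp and Gilbert~\cite{TG}. Consider a \emph{restricted run} of Steps~1 and~2 that may
test and select only indices in $U$. It produces at most $|U|+1$ residuals, counting the initial
residual $y$. Repeating the last one if necessary, list them as $r_0,\dots,r_{|U|}$. They are
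functions of $y$ and of the columns indexed by $U$.

For $j\notin U$, the coordinate $a_j$ is standard Gaussian and independent of $(a_U,z)$ under
$\PP_0$, and this remains true after conditioning on $z\in S$. So $A^j\sim N(0,I_m)$ is independent
of each $r_\ell$. Given $r_\ell$, we have $\langle A^j,r_\ell\rangle\sim N(0,\norm{r_\ell}^2)$, and
$j$ is significant for $r_\ell$ with probability at most $2\exp(-3\log n)=2/n^3$. There are
$(n-|U|)(|U|+1)\le n^2$ pairs $(j,\ell)$. Hence, with probability at least $1-2/n$, no index outside
$U$ is significant for any $r_\ell$.

On this event, whenever the actual and restricted runs are in the same state, they see the same
significant indices. So they either select the same index or both stop. By induction the two runs
coincide, and $J\subseteq U$.
\end{proof}

\end{document}
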